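# On the Number of Query Rounds Needed to Evade Disjoint Combinations of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who probes a classifier can send many test instances at once, but must wait for their labels before planning the next batch. Stevens and Lowd showed that disjunctions and conjunctions of linear classifiers on disjoint sets of binary features can be evaded within twice the minimum Hamming cost using polynomially many queries. For conjunctions, they assume a negative instance for each component. In the same setting, we determine how many rounds of polynomially many queries are needed. With $n$ features and any fixed approximation factor $k\ge2$, the answer for randomized attacks is $\Theta((n/\log n)^{1/3})$ for both classes. For disjunctions with weights of unknown sign, a larger factor hardly helps: a constant number of changes may suffice, while finding any negative instance with fewer than $n/16$ changes takes $\Omega((n/\log^2n)^{1/3})$ rounds. For conjunctions, and for disjunctions with known signs, the answer is $\min\{n^{1/3},n/k\}$ up to logarithmic factors, for all $2\le k\le n$.

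**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** Adversarial machine learning; membership queries; adaptivity

## 1. INTRODUCTION

A spammer who controls many accounts can test many messages at the same moment. The operator of a filter may be unable to limit the number of such tests, but can often delay their results. The time needed to defeat the filter then depends on how often the attacker must stop and wait for feedback.

We study this quantity in the adversarial classifier reverse engineering (ACRE) framework of Lowd and Meek [5], who showed that a linear classifier with binary features can be evaded within twice the minimum Hamming cost using polynomially many queries. Nelson et al. [6] treated convex-inducing classifiers with continuous features. Stevens and Lowd [8] proved that combinations of linear classifiers with binary features can require exponentially many queries, but that factor 2 remains attainable when the components use disjoint features. Their attacks are sequential. They identify waiting for labels as the likely bottleneck, and suggest two ways to speed up an attack: stop early with a worse instance, or use background knowledge about which features help.

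In this paper, we determine how far their two attacks can be parallelized, and what each suggestion is worth in the worst case. Table 1 gives the results. For comparison, a single linear classifier can be evaded within factor 2 in $O(\log n)$ rounds.

| Class | Rounds, fixed $k\ge2$ | Rounds up to logarithmic factors |
|---|---|---|
| Disjoint disjunction, signs unknown | $\Theta((n/\log n)^{1/3})$ | $n^{1/3}$, for $2\le k\le\varepsilon n$ |
| Disjoint disjunction, signs known | $\Theta((n/\log n)^{1/3})$ | $\min\{n^{1/3},n/k\}$, for $2\le k\le n$ |
| Disjoint conjunction, signs known or unknown | $\Theta((n/\log n)^{1/3})$ | $\min\{n^{1/3},n/k\}$, for $2\le k\le n$ |

*Table 1: Rounds needed by randomized attacks to come within a factor $k$ of the minimum cost. Each round has $n^a$ queries for a sufficiently large constant $a$. The constant $\varepsilon>0$ and the hidden constants depend on $a$. For conjunctions, a negative instance is supplied for each component.*

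The closest earlier work concerns matroids. Karp, Upfal and Wigderson [3] proved that finding a basis of a partition matroid takes $\Omega((n/\log n)^{1/3})$ rounds of polynomially many independence queries. Khanna, Putterman and Song [4] matched this up to logarithmic factors. After complementing sets, their problem is the exact evasion of a disjoint disjunction with unit weights.

Our lower bounds borrow the staggered thresholds of [3]. Padding that construction handles constant $k$, but gives only $\Omega((n/(k\log n))^{1/3})$ in general, which is trivial when $k$ is linear in $n$. We remove the dependence on $k$ by using components that cost nothing to evade yet still obstruct the search. Our attacks share with [4] the idea of setting aside elements that are often decisive in random samples. They must also handle arbitrary real weights of unknown sign, for which a minimal solution can be far from minimum.

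We first define the model, then prove the hardness results, and finally give the matching attacks.

## 2. ACRE LEARNING IN ROUNDS

We identify an instance with its set $X\subseteq[n]$ of *changes*, the features on which it differs from the attacker's ideal instance. Its cost is $|X|$. The ideal instance $\emptyset$ is classified as positive. We write $X+f$ and $X-f$ for adding and removing a change, and $\oplus$ for symmetric difference. Distance means Hamming distance.

A classifier has linear components $c_1,\dots,c_C$ with pairwise disjoint feature sets $\mathcal F_1,\dots,\mathcal F_C$. We orient the weights so that $X$ *evades* $c_i$, meaning that $c_i$ labels it negative, exactly when
$$w(X\cap\mathcal F_i)=\sum_{f\in X\cap\mathcal F_i}w(f)\ \ge\ T_i .$$
Weights and thresholds are arbitrary reals, and unused features have weight zero.

**Definition.** A *disjoint disjunction* labels $X$ negative if $X$ evades every component. A *disjoint conjunction* labels $X$ negative if $X$ evades some component.

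The minimal adversarial cost (MAC) is the least cost of a negative instance. A *$k$-IMAC* is a negative instance of cost at most $k\cdot\mathrm{MAC}$. As in [8], the attacker of a disjunction receives one negative instance. The attacker of a conjunction receives at most $n$ instances such that each component is evaded by one of them. We say that *signs are known* if, for each $f$, the attacker is also given a true statement of the form $w(f)\ge0$ or $w(f)\le0$.

**Definition.** In a *round*, the attacker chooses a batch of instances, using earlier answers and private randomness, and then receives all their labels.

We use one earlier result about evasion.

**Fact (Lowd and Meek [5]).** *For a single linear classifier, suppose a negative instance becomes positive whenever one change is removed, and whenever two changes are replaced by one. Then it is a 2-IMAC.*

## 3. HARDNESS RESULTS FOR DISJOINT FEATURES

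Throughout this section the attacker makes at most $n^a$ queries per round, where $a\ge1$ is constant and $n$ is sufficiently large.

### 3.1 Hiding Components in Levels

Each construction arranges components in $L\ge2$ *levels*, which together use at most $n/2$ features. Each of these components has a *block* of $b$ features of weight 1. There may be one further *target* component outside the levels. Features are assigned to their roles by a uniformly random permutation. The attacker receives the instance $[n]$, which will evade every component. Set
$$d=\lceil128(a+3)\ln n\rceil,\qquad \delta=\frac1{8L},\qquad \theta_\ell=\frac12-2\ell\delta\quad(1\le \ell\le L),$$
and require $b\ge32L^2d$. Note that $1/4\le\theta_\ell<1/2$.

Let $R_\ell$ be the set of features not used by the levels before $\ell$, so that $|R_\ell|\ge n/2$. The *density* of a query $X$ in round $\ell$ is $\rho=|X\cap R_\ell|/|R_\ell|$. Call $X$ *typical* if it contains a fraction strictly between $\rho-\delta$ and $\rho+\delta$ of every block in levels $\ell,\dots,L$.

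Given the earlier levels, each such block is a uniform $b$-subset of $R_\ell$. By Hoeffding's inequality for sampling without replacement [2], a fixed $X$ is atypical with probability at most $2ne^{-2\delta^2b}\le2ne^{-d}=O(n^{-a-2})$.

**Lemma 1.** *Suppose that, for each $\ell\le L/2$, a rule predicts the labels of round-$\ell$ queries from levels $1,\dots,\ell$ alone. Suppose it errs on any fixed query with probability $O(n^{-a-2})$, conditionally on the levels before $\ell$. Consider an attack with fewer than $\lfloor L/2\rfloor$ rounds, and regard its output as a query in one more round. With probability $1-o(1)$, the output has its predicted label.*

**Proof.** Fix the attacker's random choices and run it against the predicted labels. In this run, the queries of round $\ell$ depend only on the levels before $\ell$. By a union bound over at most $n^{a+1}$ queries, all predictions are correct with probability $1-O(1/n)$. In that event the run coincides with the real one. □

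### 3.2 Unknown Signs

**Theorem 1.** *There are constants $m$ and $\varepsilon>0$, depending only on $a$, and a distribution over disjoint disjunctions with $\mathrm{MAC}=m$, with the following property. An attack that is not told the signs and uses at most $\varepsilon(n/\log^2n)^{1/3}$ rounds finds a negative instance of cost below $n/16$ with probability $o(1)$.*

**Proof.** Level $\ell$ has $d$ components, each with threshold 0. Besides its block of $b=32L^2d$ features, each has one *lock*, a feature of weight $-\theta_\ell b$. Such a component is evaded exactly when its lock is absent or at least a $\theta_\ell$ fraction of its block is present.

The target has a set $D$ of $d$ features of weight 1, and threshold $m=\lceil5(a+2)\rceil$. Any $m$ features of $D$ form a negative instance, so $\mathrm{MAC}=m$. The levels use $Ld(b+1)$ features, which permits $L=\Theta((n/\log^2n)^{1/3})$.

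In round $\ell\le L/2$, predict "positive" if $\rho<\theta_\ell-\delta$. Otherwise predict the label given by the components in levels $1,\dots,\ell$. We bound the probability that a query is typical and mispredicted in four cases.

1. Suppose $\rho\ge\theta_\ell-\delta$. A typical query evades all later levels, since their fractions are at most $\theta_\ell-2\delta$. As $\rho\ge1/8$, Hoeffding's inequality gives $|X\cap D|\ge d/16\ge m$ except with probability $e^{-d/128}$. The label is then the predicted one.
2. Suppose $1/8\le\rho<\theta_\ell-\delta$. A typical query falls short on every block of level $\ell$. It is positive unless it misses all $d$ locks of that level, which has probability at most $(7/8)^d$.
3. Suppose $n^{-1/4}<\rho<1/8$. A typical query falls short on every block in levels $\ell,\dots,L$. These levels have at least $L/2\ge n^{0.3}$ locks, and the query misses them all with probability at most $\exp(-n^{0.05})$.
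4. Suppose $\rho\le n^{-1/4}$. The query evades the target with probability at most $(d\rho)^m\le n^{-m/5}$.

Each bound is $O(n^{-a-2})$, so Lemma 1 applies. An output of cost below $n/16$ has density below $1/8$, and is therefore predicted to be positive. □

### 3.3 Known Signs

An attacker who knows the signs can discard the locks. The problem nevertheless remains hard over a wide range of factors.

**Theorem 2.** *There is a constant $\varepsilon>0$, depending only on $a$, such that the following holds for $1\le k\le n$, even if all weights are known to be nonnegative. Finding a $k$-IMAC with probability at least $1/2$ requires $\lfloor\varepsilon B\rfloor$ rounds in the worst case, where*

*(a) $B=\min\{(n/\log^2n)^{1/3},\ n/(k\log n)\}$ for disjoint disjunctions;*

*(b) $B=(n/(k\log n))^{1/3}$, also for disjoint disjunctions;*

*(c) $B=\min\{(n/\log n)^{1/3},\ n/(k\log n)\}$ for disjoint conjunctions.*

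**Proof.** Take $L=\lfloor2\varepsilon B\rfloor$. If $L<2$ there is nothing to prove. All size requirements below hold when $\varepsilon$ is small enough.

(a) Let $b=32L^2d$, with no target. Level $\ell$ has $d$ components with threshold $\theta_\ell b$. Each has a block and one *key*, a feature of weight $\theta_\ell b$. The keys form a negative instance, so $k\cdot\mathrm{MAC}\le kLd<n/16$.

Use the prediction rule of Theorem 1. It is correct on typical queries with $\rho\ge\theta_\ell-\delta$. A typical query of smaller density is positive unless it contains all $d$ keys of level $\ell$, which has probability at most $2^{-d}$. By Lemma 1, the output is negative and of cost below $n/16$ with probability $o(1)$.

(b) This is the construction of [3] with padding. Use one component per level, with no key, $b=32L^2d$, and threshold $\theta_\ell b$. The same rule is correct on all typical queries, and $k\cdot\mathrm{MAC}\le kLb<n/16$.

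(c) Use one component per level, with $b=\lfloor n/(4L)\rfloor$ and threshold $(1-\theta_\ell)b$. The target has $d$ features of weight 1 and threshold $d$. Thus $k\cdot\mathrm{MAC}\le kd<b/2$.

Predict "negative" if $\rho>1-\theta_\ell+\delta$, and otherwise predict the label given by levels $1,\dots,\ell$. In the first case a typical query evades level $\ell$. In the second it evades no later level, and it evades the target with probability at most $\rho^d\le(7/8)^d$. Lemma 1 therefore applies. An output of cost below $b/2$ evades no level and has density at most $1/2$, so it is predicted to be positive. □

## 4. MATCHING ATTACKS

Every procedure in this section makes at most a fixed polynomial number of queries per round.

### 4.1 Subroutines

A *certificate* for a feature $f$ is a negative instance $X_f\ni f$ such that $X_f-f$ is positive. It proves that $w(f)>0$. Such pairs are the justifying assignments used in learning read-once formulas [1].

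Our first subroutine, Peel, collects certificates. It applies to any *unate* function $h:2^V\to\{0,1\}$, meaning one that is nondecreasing or nonincreasing in each feature. Let $\nu_U$ be the distribution that chooses a size uniformly from $\{0,\dots,|U|\}$ and then a uniform subset of $U$ of that size.

> **Algorithm 1: Peel$(h,V)$.** Start with $P=M=\emptyset$ and $U=V$. In each round:
> 1. Draw $n^{11}$ sets $Z$ from $\nu_U$. For each, query $h(P\cup Z)$ and all $h(P\cup(Z\oplus\{u\}))$ with $u\in U$.
> 2. Call $u$ *exposed* if one of its pairs has different values. Move it from $U$ to $P$ if its presence increased $h$, and to $M$ otherwise.

**Lemma 2.** *Let $h$ be unate with $h(V)=1$ and $|V|\le n$. After $O((n/\log n)^{1/3})$ rounds of Peel, with probability $1-o(1)$,*
$$h(P)=1\qquad\text{and}\qquad\Pr_{Z\sim\nu_U}[h(P\cup Z)=0]\le n^{-7}.$$

**Proof.** Let $P_t,U_t$ be the sets before round $t=0,1,\dots$, and let $E_t$ be the set exposed in that round. Put $h_t(Z)=h(P_t\cup Z)$. Let $\mu_t(p)$ be the mean of $h_t$ when each feature of $U_t$ is included independently with probability $p$. By unateness, $\mu_t(1)=1$. Since $\nu_U$ is the average of these product distributions over $p\in[0,1]$, it suffices to reach $\mu_t\ge1-n^{-7}$ on all of $[0,1]$.

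*Unexposed features have little influence.* The influence of $u$ at $p$ is the probability that toggling $u$ changes $h_t$. Each product distribution is pointwise at most $(n+1)\nu_{U_t}$. Hence a feature with influence above $n^{-9}$ at some $p$ is exposed except with probability $e^{-n/2}$. We assume from now on that no such exception occurs.

*One round amplifies the mean.* Draw $Z,Z'$ independently at density $p$. Let $Z''$ agree with $Z$ on $E_t$ and with $Z'$ on $U_{t+1}$. Changing one coordinate at a time shows that $h_t(Z)\ne h_t(Z'')$ with probability at most $n^{-8}$. Unateness gives $h_t(Z'')\le h_{t+1}(Z'\cap U_{t+1})$. Therefore $\mu_t(p)(1-\mu_{t+1}(p))\le n^{-8}$, and so
$$\mu_t(p)\ge1/n\quad\Longrightarrow\quad\mu_{t+1}(p)\ge1-n^{-7}.\tag{1}$$

Let $p_t$ be the largest $p$ with $\mu_t(p)\le1/n$. Once there is no such $p$, (1) gives the conclusion after every later round. Suppose then that $p_0,\dots,p_T$ exist. By (1) they decrease strictly. On $I_t=[p_t,p_{t-1}]$, the function $\mu_t$ starts at $1/n$, stays at least $1/n$, and ends at $1-n^{-7}$ or more. Since $|\mu_t'|\le n$, the intervals $I_1,\dots,I_{T-1}$ lie in $[1/(2n),1-1/(2n)]$.

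*A short interval exposes many features.* Fix $t$ with $1\le t\le T-1$ and $p\in I_t$. Put $q=1-p$, $e_t=|E_t|$ and $\Phi=1+\ln(1/\mu_t(p))$. With $Z_u$ the indicator of $u\in Z$, the Margulis–Russo formula [7] reads
$$\mu_t'(p)=\frac1{pq}\sum_{u\in U_t}\mathbb E[h_t(Z)(Z_u-p)].$$
The contribution of each feature is at most its influence, so the unexposed features contribute at most $n^{-8}$.

We bound the rest as in the level-1 inequality [7]. Let $\xi=\sum_{u\in E_t}(Z_u-p)$. For $0<\lambda\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\exp(\lambda\xi)\le\exp(\lambda^2e_tpq)$. By Jensen's inequality,
$$\lambda\,\mathbb E[\xi\mid h_t=1]\le\Phi+\lambda^2e_tpq .$$
Taking $\lambda=\min\{1,\sqrt{\Phi/(e_tpq)}\}$, or $\lambda=1$ if $e_t=0$, bounds this conditional mean by $2\sqrt{e_tpq\Phi}+2\Phi$. Consequently,
$$-\Phi'=\frac{\mu_t'}{\mu_t}\le2\sqrt{\frac{e_t\Phi}{pq}}+\frac{3\Phi}{pq}.$$
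Across $I_t$, the function $\Phi$ goes from its maximum $\Lambda=1+\ln n$ to at most 2. Divide by $2\sqrt\Phi$ and integrate. For large $n$,
$$\tfrac12\sqrt\Lambda\le\sqrt{e_t}\,\alpha_t+\tfrac32\sqrt\Lambda\,\beta_t,\qquad\alpha_t=\int_{I_t}\frac{dp}{\sqrt{pq}},\quad\beta_t=\int_{I_t}\frac{dp}{pq}.$$
Thus either $\beta_t\ge1/6$ or $e_t\alpha_t^2\ge\Lambda/16$.

The first alternative occurs $O(\log n)$ times, because $\sum\beta_t\le2\ln(2n)$. For the second, $\sum e_t\le n$ and $\sum\alpha_t\le\pi$, so Hölder's inequality gives $\sum(e_t\alpha_t^2)^{1/3}\le(\pi^2n)^{1/3}$. It therefore occurs at most $(16\pi^2n/\Lambda)^{1/3}$ times. □

The next subroutine is faster when few components matter.

> **Algorithm 2: Sift$(V)$**, for an ordered negative instance $V$.
> 1. Let $P$ consist of all $g\in V$ for which $V-g$ is positive.
> 2. While $P$ is positive, query all subsets of $V$ within distance two of $P\cup\Pi$, for every prefix $\Pi$ of $V$. Add to $P$ each feature that receives a certificate.

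**Lemma 3.** *Consider a disjoint disjunction in which all but $r$ components are evaded by every subset of $V$. In $O(1+r\log n)$ rounds, Sift returns a negative $P\subseteq V$ whose members have certificates contained in $V$.*

**Proof.** While $P$ is positive, the chain of sets $P\cup\Pi$ has consecutive members $X-f$ and $X$ that are positive and negative, respectively. Here $f\notin P$. Charge the iteration to the component $c_i$ containing $f$. Let $w^*\ge w(f)>0$ be the largest weight in $(V\setminus P)\cap\mathcal F_i$, and let $G$ consist of the features of that set with weight at least $w^*/2$.

Removing any two members of $G\cap X$ from $X$ makes it positive. Adding any two members of $G\setminus X$ to $X-f$ makes it negative. In either case one of the two receives a certificate, so at most two members of $G$ remain outside $P$. A feature of weight $w^*$ has the same effect alone, and always enters $P$. Hence three charges to $c_i$ at least halve $w^*$.

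Let $S_i=w(V\cap\mathcal F_i)-T_i$. After step 1 we have $w^*\le S_i$. Once $w^*\le S_i/n$, every set between $P$ and $V$ evades $c_i$, and it is never charged again. Each of the $r$ components is thus charged $O(\log n)$ times, and the others are never charged. □

One more round extends such a set so that it contains an optimum.

**Lemma 4 (closure).** *For a disjoint disjunction, let $P\subseteq V$ be negative, with certificates contained in $V$ for all its members. In one round we can find a set $\bar P$ with $P\subseteq\bar P\subseteq V$ that has the same properties and contains a minimum-cost negative subset of $V$.*

**Proof.** For each $f\in P$, query $X_f-g$ for $g\in X_f$, and $X_f-f+g$ for $g\in V\setminus X_f$. Add each $g$ that receives a certificate. This includes every $g\in V$ in the component of $f$ with $w(g)\ge w(f)$. Added features have positive weight, so $\bar P$ is negative.

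An optimum is obtained by taking, for each $i$, the $s_i$ heaviest features of $V\cap\mathcal F_i$, where $s_i$ is the least number that evades $c_i$. Since $s_i\le|P\cap\mathcal F_i|$, each chosen feature weighs at least as much as the lightest member of $P\cap\mathcal F_i$. It therefore lies in $\bar P$. □

The last subroutine optimizes within a component. Write $f\succ g$ if, for some $X$ containing neither feature, we have observed that $X+f$ is negative and $X+g$ is positive. For a linear classifier this implies $w(f)>w(g)$, so the relation is acyclic.

> **Algorithm 3: Sort$(K)$.** Begin with any order on $K$.
> 1. Repeat $\lceil\log_2n\rceil+2$ times: query all subsets of $K$ within distance 11 of a prefix, then reorder $K$ so that $f$ precedes $g$ whenever $f\succ g$.
> 2. Take the cheapest negative instance seen. In each further round, test all removals and two-for-one replacements within $K$, and make one that keeps the instance negative. Stop when there is none.

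**Lemma 5.** *Consider a linear classifier with positive weights on $K$ that labels $K$ negative. Let $s$ be the least size of a negative subset. Sort finds a negative subset of size at most $2s$ in $O(\log n)$ rounds.*

**Proof.** We show that step 1 finds a negative set of size at most $2s+12$. By the Fact of Section 2, step 2 can then continue until the size is at most $2s$. This takes at most 12 moves, and we cut step 2 off after that many.

Let $T$ be the threshold and $S=w(K)-T$. If $S=0$, then $K$ is optimal, so assume $S>0$. A *test at scale $\sigma$* is a pair $(A,F)$, where $A$ has four features of weight at most $\sigma/2$ and $F$ has four of weight at least $\sigma$. The test is *passed* if $f\succ g$ for some $f\in F$ and $g\in A$. A scale is *settled* if all its tests are passed. At a settled scale, no such $A$ entirely precedes such an $F$.

Suppose $X$ is disjoint from $A\cup F$, with $X\cup A$ positive and $X\cup F$ negative. Exchanging the features one at a time passes the test, provided the intermediate sets are queried. In particular, if $\sigma\le S/2$, then $K\setminus A$ is negative, so the test is passed in the first round whenever $K\setminus F$ is positive. This settles $\sigma=S/2$.

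Suppose that all scales in $[\lambda,S/2]$ are settled at the start of a round. Let $Y$ be the longest prefix with at most three features of weight at most $\lambda/2$. Let $E$ consist of the three heaviest features outside $Y$, or all of them if there are fewer. Since $\lambda$ is settled, every feature outside $Y\cup E$ weighs less than $\lambda$.

*Case 1: adding at most four features to $Y\cup E$ can make it negative.* If $|Y|\le2s+5$, this round finds the required set. Otherwise, let $Y'\subseteq Y$ be the prefix of length $2s+5$, and let $E'$ consist of the up to three heaviest features outside it. We claim that $Y'\cup E'$ is negative, which again suffices.

Suppose not. Let $O$ be optimal and $O'=O\setminus(Y'\cup E')$. Then $O'\ne\emptyset$, $w(O')>w(Y'\setminus O)$, and $|Y'\setminus O|\ge2|O'|+5$. Let $\alpha$ be the fourth smallest weight in $Y'\setminus O$, and $\beta$ the fourth largest weight outside $Y'$. We have
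$$(2|O'|+2)\alpha\le w(Y'\setminus O)<|O'|\beta,$$
so $\beta>2\alpha$. Also $4\alpha\le w(Y'\setminus O)\le S$, and $\alpha>\lambda/2$ by the choice of $Y$. The scale $2\alpha$ is therefore settled. Yet four features of weight at most $\alpha$ precede four of weight at least $2\alpha$, a contradiction.

*Case 2: otherwise.* Take a test $(A,F)$ at a scale $\sigma\in[\lambda/2,\lambda]$. We may assume that $K\setminus F$ is negative. Consider the sets $(\Pi\cup E\cup A)\setminus F$ as the prefix $\Pi$ grows from $Y$ to $K$. The first is positive, the last is negative, and each step adds weight less than $\lambda$. Some positive member thus has weight greater than $T-\lambda$.

Exchanging $A$ for $F$ in that member adds at least $2\sigma\ge\lambda$ and makes it negative. All intermediate sets differ from $\Pi$ only on $E\cup A\cup F$, so they are queried. Hence all scales in $[\lambda/2,S/2]$ are now settled.

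Once $\lambda\le S/n$, the set $Y\cup E$ is negative. Case 1 therefore occurs within the allotted rounds. □

Applying Sift, closure in $[n]$, and Sort to a single linear classifier gives a 2-IMAC in $O(\log n)$ rounds. We call this the *single-component attack*. We have not tried to optimize its round count.

### 4.2 Evading Disjoint Disjunctions

As observed in [8], the components can be optimized separately. To do so in parallel, we must first discover which features belong together.

**Theorem 3.** *For a disjoint disjunction, a 2-IMAC can be found with probability $1-o(1)$ in $O((n/\log n)^{1/3})$ rounds. If signs are known, deterministic attacks find a 2-IMAC in $O(\mathrm{MAC}\cdot\log n)$ rounds and, for $2\le k\le n$, a $k$-IMAC in $O((n/k)\log n)$ rounds.*

**Proof.** Run Peel on the given instance, with $h=1$ on negative instances, and take the closure in $[n]$. This yields a negative set $V$ that contains an optimum and has only positive weights. Run Peel again on $V$, and take the closure $\bar P$ in $V$. Now $\bar P$ contains an optimum, and all its certificates lie in $V$, where adding a feature never hurts.

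In one round, find $N=\{g\in\bar P:\bar P-g\text{ is positive}\}$ and build the following graph on $\bar P$. For each $f\in\bar P$, $g\in X_f\cap\bar P$ and $u\in\bar P\setminus X_f$, consider
$$Z=X_f-g\qquad\text{and}\qquad Z=(X_f-g)\cup\{u'\in\bar P\setminus X_f:u'<u\}.$$
Join $g$ to $u$ if, for either choice, $Z$ is positive and $Z+u$ is negative. Such a $Z$ evades every component except that of $g$. Each edge therefore stays within one component.

Conversely, let $f$ be a lightest member of $\bar P\cap\mathcal F_i$. Every $u\in(\bar P\cap\mathcal F_i)\setminus X_f$ is joined to $f$ by the first choice of $Z$. Now let $g\in(\bar P\cap\mathcal F_i\cap X_f)\setminus N$. The set $X_f-g$ is positive because $w(g)\ge w(f)$. Adding all of $\bar P\setminus X_f$ produces a superset of $\bar P-g$, which is negative. So $g$ is joined to some $u\in\bar P\setminus X_f$. This $u$ lies in $\mathcal F_i$, and hence is joined to $f$.

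Deleting $N$ from each connected piece of the graph thus reveals exactly the nonempty sets $K_i=(\bar P\cap\mathcal F_i)\setminus N$. For $Z\subseteq K_i$, the label of $(\bar P\setminus K_i)\cup Z$ is a linear classifier with positive weights. Let $s_i$ be its minimum cost. Every negative subset of $\bar P$ contains $N$, so $\mathrm{MAC}=|N|+\sum s_i$. Run Sort on all the $K_i$ in parallel. The union of $N$ and the results is negative and costs at most $|N|+2\sum s_i$.

If signs are known, start from the set $V$ of features declared nonnegative, and use Sift in place of the second Peel. A component that some subset of $V$ fails to evade has $T_i>0$. There are at most $\mathrm{MAC}$ such components, so Lemma 3 gives the second bound. For the third, halt Sift after a suitable $O((n/k)\log n)$ rounds. If it has not finished, then $\mathrm{MAC}>n/k$, and $V$ is already a $k$-IMAC. □

### 4.3 Evading Disjoint Conjunctions

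Here we must isolate the cheapest component, although other components may be responsible for the negative labels we see.

**Lemma 6.** *In a disjoint conjunction, let $B$ and an ordered set $V$ be disjoint, and let $B\cup V$ evade $c_j$. Suppose $B\cup X$ evades no other component whenever $X\subseteq V$ is within distance two of a prefix. Run Sift on $V$, adding $B$ to every query. In $O(\log n)$ rounds it returns a set $K\subseteq\mathcal F_j$ such that $B\cup K$ evades $c_j$.*

**Proof.** As long as $P\subseteq\mathcal F_j$, every query agrees outside $\mathcal F_j$ with one of the stated sets $B\cup X$. Its label is then that of $c_j$, so only features of $\mathcal F_j$ enter $P$. By induction, Sift runs as it would on $c_j$ alone, and Lemma 3 applies. □

**Theorem 4.** *Consider a disjoint conjunction, given a negative instance for each component and no knowledge of the signs. A 2-IMAC can be found with probability $1-o(1)$ in $O((n/\log n)^{1/3})$ rounds. For $2\le k\le n$, a $k$-IMAC can be found deterministically in $O((n/k)\log n)$ rounds.*

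**Proof.** First query all instances of cost at most two. We may then assume $\mathrm{MAC}>2$. Let $c_j$ be a component of minimum evasion cost.

It suffices to find a polynomial-size list containing a negative subset of $\mathcal F_j$. Started from that subset, the single-component attack includes at most one feature outside $\mathcal F_j$ in any query. It therefore sees only the labels of $c_j$, and finds a 2-IMAC.

We try all candidates in parallel, abandon any branch that violates a subroutine's guarantee or round bound, and return the cheapest negative instance seen. In the same way we try all the given instances. So let $V$ be one that evades $c_j$.

*The first bound.* Run Peel on $V$, with $h(Z)=1$ when $V\setminus Z$ is positive. This function is unate and $h(V)=1$. For the returned set $P$, the instance $V\setminus P$ is positive, so $P$ contains some $f\in\mathcal F_j$. The pair that exposed $f$ gives a certificate $Y$ for $f$. Since $Y-f$ is positive, $Y$ evades only $c_j$. We try every $f\in P$ in parallel and follow this branch.

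Run Peel in the same way on $Y$, obtaining a new partition $Y=P\cup M\cup U$. The features of $P$ have positive weight, and those of $M$ have negative weight. Since $\nu_U$ is invariant under complementation, Lemma 2 gives
$$\Pr_{Z\sim\nu_U}[M\cup Z\text{ is negative}]\le n^{-7}.\tag{2}$$

Removing features of $P$ from $Y$ cannot cause another component to be evaded. Lemma 6, with base $M\cup U$ and ordered set $P$, therefore gives $K\subseteq\mathcal F_j$ such that $M\cup U\cup K$ evades $c_j$.

Next order $U$ at random. Fix a prefix length and a set of at most two features to toggle. Adjacent binomial coefficients differ by a factor of at most $n$, so the resulting random set has distribution pointwise at most $n^2(n+1)\nu_U$. There are $O(n^3)$ such choices. By (2), with probability $1-O(1/n)$, the instance $M\cup X$ is positive for every $X\subseteq U$ within distance two of a prefix.

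Lemma 6, with base $M\cup K$ and ordered set $U$, now gives $K'\subseteq\mathcal F_j$ such that $M\cup K\cup K'$ evades $c_j$. Removing the negative weights in $M$ leaves the required set $K\cup K'$.

*The second bound.* We first show how to extract, from any negative $V$, a negative subset lying within *some* component. Order $V$, and query all its subsets within distance two of a prefix. Let $\Pi$ be the shortest prefix for which some $\Pi\oplus E$ with $E\subseteq V$ and $|E|\le2$ is negative, and choose $E$ minimal. Since $\mathrm{MAC}>2$, the prefix is nonempty. Let $f$ be its last feature.

Toggling $f$ in $\Pi\oplus E$ makes it positive, so $\Pi\oplus E$ evades the component $c_i$ containing $f$. Minimality of $E$ gives $E\subseteq\mathcal F_i$. No subset of $V$ within distance two of a shorter prefix evades any component. As $f\in\mathcal F_i$, none within distance two of $\Pi$ evades a component other than $c_i$. The prefixes of $\Pi\oplus E$ agree outside $\mathcal F_i$ with prefixes of $\Pi$. Lemma 6, with an empty base, thus yields a negative $K\subseteq V\cap\mathcal F_i$ in $O(\log n)$ rounds.

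We now follow the outer loop of [8]. If $|K|\le k$, then $K$ is a $k$-IMAC. Otherwise add $K$ to the list, delete it from $V$, and repeat while $V$ is negative. There are at most $n/k+1$ iterations. The set $V$ cannot become positive until a feature of $\mathcal F_j$ has been deleted, and by then the list contains a negative subset of $\mathcal F_j$. □

## 5. CONCLUSION

Disjoint combinations of linear classifiers can be evaded with polynomially many queries, but the attack cannot always be carried out quickly. For every fixed factor $k\ge2$, the number of rounds is $\Theta((n/\log n)^{1/3})$ for both classes studied by Stevens and Lowd. Accepting a worse instance saves at most logarithmic factors until $k$ reaches about $n^{2/3}$. For disjunctions with unknown signs, this remains true until $k$ is linear in $n$.

Background knowledge can matter much more. For disjunctions with constant MAC, knowing the signs reduces the worst-case number of rounds from roughly $n^{1/3}$ to $O(\log n)$.

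These are worst-case results, and we report no experiments. Trained classifiers may be much easier than our constructions, and the batches used by our attacks are too large to be practical. Logarithmic gaps also remain when $k$ grows with $n$. In particular, we do not know whether the factor $(\log n)^{1/3}$ between Theorems 1 and 3 can be removed.
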